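\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Question}
\numberwithin{equation}{section}

\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\tr{\operatorname{tr}}
\def\OPT{\operatorname{OPT}}
\def\poly{\operatorname{poly}}
\def\Round{\operatorname{RoundOrRefute}}
\def\OK{\operatorname{OnlineKendall}}
\def\PairAlg{\operatorname{PairAlg}}
\def\PairMW{\operatorname{PairMW}}
\def\PairLD{\operatorname{PairLogDet}}

\begin{document}
\title{Online Rank Aggregation: Kendall Distance, Changing Item Sets and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online rank aggregation with changing item sets, a learner is shown at each step at most $k$ out of $n$ items, ranks them, and pays the Kendall distance to a ranking chosen by an adversary. It is compared with the loss $L^*$ of the best single ranking of all $n$ items. Finding that ranking is the general minimum feedback arc set problem, for which no constant factor approximation is believed to exist.

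We show that the online problem nevertheless has a polynomial time approximation scheme. For every fixed $\eps>0$ we obtain an expected loss of $(1+\eps)L^*+O(nk\log^2(2n/k))$, regardless of the time horizon. We also obtain $(1+\eps)L^*+2n^2/\eps$. Earlier techniques give a factor of $2$ for changing sets. We prove that every algorithm needs an additive term of $\Omega(nk\log(2n/k)/\eps)$, so the second bound is optimal for the classical problem, in which $k=n$. The results follow from a general reduction of online ranking to pairwise classification that loses a factor of only $1+\eps$.
\end{abstract}

\section{Introduction}

Systems that order things rarely see the same collection twice. A search engine orders the documents retrieved for one query, a shop orders the products currently in stock, and a forecaster orders the entrants in one race. When the correct order becomes known, the usual measure of error is the number of pairs placed the wrong way around, which is the Kendall distance.

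This leads to the following repeated game on a set $V$ of $n$ items. At step $t$ a subset $A_t\subseteq V$ of at most $k$ items is announced. The learner outputs a ranking of $A_t$, sees the correct one, and pays one unit for each pair on which the two differ. The benchmark is the smallest total loss $L^*$ of a fixed ranking of $V$, restricted at each step to $A_t$.

Two special cases are well known. If $A_t=V$ for all $t$, the game is the online rank aggregation problem of Yasutake et al.\ \cite{YHTT}. If $k=2$, it is the online gambling problem of Abernethy \cite{Abe}, for which Hazan et al.\ \cite{HKS} gave an efficient algorithm with nearly optimal regret. The first case is helped by the existence of good offline approximations. The second is helped by the fact that a prediction on a single pair is always a ranking. The general game has neither advantage, and we ask which multiple of $L^*$ can be guaranteed in polynomial time, and at what additive cost.

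\subsection{Main Results}

Theorem~\ref{thm:main} shows that every multiple greater than $1$ can be guaranteed. The additive term and the amortized time per step are independent of the horizon $T$. One version of the algorithm has additive term $2n^2/\eps$, and another has $O(\eps^{-14}nk\log^2(2n/k))$. Theorem~\ref{thm:lower} gives a lower bound of $\Omega(\eps^{-1}nk\log(2n/k))$. Hence the first version is optimal up to a constant when $k=\Omega(n)$. For fixed $\eps$, the second is optimal up to a factor of $O(\log(2n/k))$ for all $k$.

Section~\ref{sec:compare} compares these bounds with earlier ones. Section~\ref{sec:red} extends the result to arbitrary classes of rankers with side information. The proofs are in Sections~\ref{sec:main}--\ref{sec:lower}.

\subsection{Main Techniques}

The loss is a sum over pairs, so we start from a learner that predicts each pair separately and ignores transitivity. Its prediction must then be turned into a random ranking. This cannot always be done cheaply: if the prediction is a directed triangle, it has loss $1$ against each of the three rankings that follow the triangle, whereas any ranking has average loss at least $4/3$ against them.

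Our main technical result, Lemma~\ref{lem:round}, is a dichotomy. Either the prediction can be rounded at a cost of a factor $1+\eps$, or we can find a probability distribution over labeled pairs on which it is worse than \emph{every} ranking by $\poly(\eps)$. In the second case we train the learner on this distribution and ask it again. Such training can only improve its guarantee on the real data.

The important point is that the gap $\poly(\eps)$ depends neither on the number of items nor on the size of the loss. It therefore exceeds the multiplicative slack in the guarantee of the pairwise learner. We obtain this gap by showing that a nearly optimal solution of cost $C$ to a feedback arc set problem in a tournament has a linear certificate of total weight $C\cdot\poly(1/\eps)$, even when $C$ is far smaller than the number of pairs.

\section{Definitions and Problem Statement}

A \emph{fractional tournament} on a set $A$ assigns numbers $x(u,v)\ge0$ to ordered pairs of distinct items, with $x(u,v)+x(v,u)=1$. We read $x(u,v)$ as the probability that $u$ precedes $v$. A \emph{tournament} is the case of values in $\{0,1\}$, and a \emph{ranking} is a transitive tournament. For any two functions $x,y$ on the ordered pairs of $A$, let
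\[
\ell(x,y)=\sum_{u\ne v}x(u,v)\,y(v,u).
\]
For two rankings this is the Kendall distance. If $x$ is a fractional tournament and $y$ is a tournament, it is their $\ell_1$ distance, taking one coordinate per unordered pair.

At step $t$ the algorithm sees $A_t\subseteq V$ with $2\le|A_t|\le k$, outputs a ranking $\pi_t$ of $A_t$, and sees a tournament $y_t$ on $A_t$. Our upper bounds do not need $y_t$ to be transitive. We write
\[
L_T=\sum_{t=1}^T\ell(\pi_t,y_t),\qquad L^*=\min_\pi\sum_{t=1}^T\ell(\pi,y_t),
\]
where $\pi$ ranges over the rankings of $V$ and is restricted to $A_t$ in the $t$'th term.

A \emph{batch} on $A$ is a function $g$ from ordered pairs to $[0,1]$ with $g(u,v)g(v,u)=0$. It represents a set of weighted, labeled pairs, and its \emph{weight} is $\sum_{u\neq v}g(u,v)$. Every tournament is a batch. A \emph{pair learner} is a deterministic algorithm that is repeatedly shown a set $A$ of at most $k$ items, predicts a fractional tournament $x$ on $A$, and receives a batch $g$ on $A$. It is \emph{$(\eta,R)$-competitive} if on every finite sequence, and for every ranking $\pi$ of $V$,
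\begin{equation}\label{eq:comp}
\sum_j\ell(x_j,g_j)\le(1+\eta)\sum_j\ell(\pi,g_j)+R .
\end{equation}

Throughout, $\eps\in(0,1]$, and we set
\[
\beta=\eps/500,\qquad \eta=\beta^{14}/120 .
\]
We have not optimized the constants or the exponent. Running times count arithmetic operations and treat $\eps$ as fixed. We use the approximation scheme for feedback arc set in weighted tournaments, in its derandomized form.

\begin{thm}[Kenyon-Mathieu and Schudy \cite{KMS}]\label{thm:kms}
For every fixed $\beta>0$ there is a deterministic polynomial time algorithm that, given a fractional tournament $w$, finds a ranking $\pi$ with $\ell(\pi,w)\le(1+\beta)\OPT(w)$. Here $\OPT(w)$ is the minimum of $\ell(\cdot,w)$ over rankings.
\end{thm}

\section{The Algorithm and its Guarantee}

The algorithm $\OK$ (Algorithm~\ref{alg:main}) takes a pair learner $\PairAlg$ and a scale $\rho\in(0,1]$. It relies on the following procedure, which is constructed in Section~\ref{sec:round}.

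\begin{lem}\label{lem:round}
There is a deterministic polynomial time procedure $\Round$ that, given a fractional tournament $x$ on $A$, returns one of the following.
\begin{enumerate}
\item A list of rankings of $A$, such that a uniformly random member $\pi$ satisfies $\E[\ell(\pi,y)]\le(1+\eps/5)\,\ell(x,y)$ for every tournament $y$.
\item A batch $g$ of weight $1$, such that $\ell(x,g)\ge\ell(\pi,g)+2\eta$ for every ranking $\pi$ of $A$.
\end{enumerate}
\end{lem}

\begin{algorithm}[t]
\caption{$\OK(V,\eps,\PairAlg,\rho)$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE observe $A_t$, and let $x$ be the prediction of $\PairAlg$ on $A_t$
\WHILE{$\Round(x)$ returns a batch $g$}
\STATE give $\rho g$ to $\PairAlg$ \quad (a \emph{correction})
\STATE let $x$ be the new prediction of $\PairAlg$ on $A_t$
\ENDWHILE
\STATE output a uniformly random member $\pi_t$ of the returned list
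\STATE observe $y_t$ and give it to $\PairAlg$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use two pair learners. The first, $\PairMW$, runs multiplicative weights on the two orders of each pair. It keeps
\[
\phi(u,v)=\exp\Big(-\frac\eps2\sum_jg_j(v,u)\Big),
\]
where the sum is over past batches, and predicts $x(u,v)=\phi(u,v)/(\phi(u,v)+\phi(v,u))$. The second, $\PairLD$, shares information between pairs through a positive semidefinite matrix. It is defined in Section~\ref{sec:ld}.

\begin{thm}\label{thm:main}
The following hold for all $T$ and all sequences $(A_t,y_t)$.
\begin{enumerate}
\item[(a)] If $\OK$ is run with $\PairMW$ and $\rho=\eta$, then
\[
\E[L_T]\le(1+\eps)L^*+2n^2/\eps .
\]
\item[(b)] If it is run with $\PairLD$ and $\rho=1$, then
\[
\E[L_T]\le(1+\eps)L^*+O\big(\eps^{-14}\,nk\log^2(2n/k)\big).
\]
\end{enumerate}
Neither version needs to know $T$ or $L^*$. In both, the first $T$ steps take time $T\cdot\poly(n)$.
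\end{thm}

The lists used by the algorithm are determined by its input, and the proof bounds the sum of their average losses on every sequence. The theorem therefore also holds against an adaptive adversary, with $\E[L^*]$ in place of $L^*$. The lower bound needs only an oblivious one.

\begin{thm}\label{thm:lower}
Let $2\le k\le n$ and $\eps\le1/3$. For every algorithm, efficient or not, there is a sequence in which each $y_t$ is a ranking and
\[
\E[L_T]\ge(1+\eps)L^*+\frac{nk\log_2(2n/k)}{600\,\eps}.
\]
\end{thm}

\section{Comparison With Previous Work}\label{sec:compare}

For $A_t=V$, Yasutake et al.\ \cite{YHTT} give a polynomial time algorithm with expected loss $\frac32L^*+O(n^2\sqrt T)$. Some factor above $1$ is unavoidable. Offline Kendall aggregation is NP-hard \cite{DKNS}, and by feeding random voters to an efficient algorithm with regret $\poly(n)T^{1-\Omega(1)}$ one would solve it in randomized polynomial time. For the same reason, the running time in Theorem~\ref{thm:main} cannot be polynomial in $1/\eps$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

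The situation is better when the feedback is a score for each item, as in discrete choice or Spearman correlation. Ailon \cite{Ail} shows that separate multiplicative weights on all pairs then give predictions which a random ranking realizes exactly. We use his pair-by-pair potential argument to analyze $\PairMW$. With Kendall feedback, the predictions need not be realizable.

\subsection{An Online Linear Optimization View}

Kakade et al.\ \cite{KKL} convert an offline approximation algorithm into an online algorithm with the same factor. For $A_t=V$, their method and Theorem~\ref{thm:kms} already give $(1+\eps)L^*+O(n^2\sqrt T)$, with a number of oracle calls per step that grows with $T$. In this case our contribution is the optimal additive term and the removal of $T$ from both the loss and the time per step. The idea of correcting an infeasible prediction in a direction found by an approximation oracle is theirs.

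For changing sets the conversion does not give a constant factor. Already for $k=2$ the offline problem is minimum feedback arc set in an arbitrary digraph, which is hard to approximate within any constant under the Unique Games Conjecture \cite{GMR}. Our algorithm never forms a ranking of $V$, and calls the oracle only on tournaments over the current set.

\paragraph{Comparison With Algorithms for Changing Sets}
Ailon and Mohri \cite{AM} show that running QuickSort on a pairwise prediction at most doubles its expected Kendall loss against any ranking. Combined with a pair learner, this gives the factor $2$, which is the best we know to follow from earlier work for general $k$.

For $k=2$, Hazan et al.\ \cite{HKS} obtain regret $O(\sqrt{nT\log^3n})$. Our learner $\PairLD$ combines their dyadic decomposition of an order with the log-determinant regularizer of Christiano \cite{Chr}, and adapts them to batches and to bounds in terms of $L^*$. Emamjomeh-Zadeh et al.\ \cite{EWLK} also aggregate pairwise learners over changing sets and compare with the best ranking. Their learner selects a single item, and their losses are not pairwise.

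\paragraph{Comparison of Lower Bounds}
For fixed sets, \cite{YHTT} prove a regret lower bound of $\Omega(n^2\sqrt T)$. Theorem~\ref{thm:lower} uses the standard coin tossing argument, repeated once for each comparison in a partial sort. This is the source of the factor $\log(2n/k)$.

\section{Implications for Reducing Ranking to Classification}\label{sec:red}

Suppose that each set $A_t$ comes with a context, such as a query and features of the items. Let $\mathcal H$ be any class of functions that map a set and its context to a ranking of the set. A pair learner now sees the context too. Call it $(\eta,R)$-competitive with $\mathcal H$ if (\ref{eq:comp}) holds for every $h\in\mathcal H$, with $\pi$ replaced in each term by the ranking that $h$ assigns.

\begin{cor}\label{cor:red}
If $\PairAlg$ is $(\eta,R)$-competitive with $\mathcal H$, then $\OK$ with $\rho=1$ satisfies
\[
\E[L_T]\le(1+\eps)L^*_{\mathcal H}+2R,
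\]
where $L^*_{\mathcal H}$ is the loss of the best member of $\mathcal H$. It makes at most $(2L^*_{\mathcal H}+R)/\eta$ corrections, each in the context of the current step.
\end{cor}

The reduction needs no access to $\mathcal H$, and the pair learner may be improper. The triangle example shows that no rule that only rounds a given prediction can guarantee a factor below $4/3$ relative to that prediction.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We assume Lemma~\ref{lem:round} for now. Let $x_t$ be the prediction that is rounded at step $t$. Let $X=\sum_t\ell(x_t,y_t)$, and let $N$ be the number of corrections. By the lemma,
\begin{equation}\label{eq:X}
\E[L_T]\le(1+\eps/5)X .
\end{equation}
The bounds on $N$ below hold at every moment of the run, so they also show that the while loop ends. Since $L^*\le Tk^2$, they give $N\le T\cdot\poly(n)$, and hence the claimed running time.

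\subsection{Part (a)}

Let $\alpha=\eps/2$. A batch $g$ multiplies $\phi(u,v)+\phi(v,u)$ by
\[
1-x(u,v)\big(1-e^{-\alpha g(v,u)}\big)-x(v,u)\big(1-e^{-\alpha g(u,v)}\big).
\]
The sum $\phi(u,v)+\phi(v,u)$ starts at $2$, and is always at least the term that agrees with the best ranking $\pi^*$. Take logarithms, use $\ln(1-z)\le-z$ and $1-e^{-z}\ge z(1-z/2)$, and sum over pairs. This gives
\[
\sum_j\Big[\big(1-\tfrac\alpha2\|g_j\|_\infty\big)\ell(x_j,g_j)-\ell(\pi^*,g_j)\Big]\le\binom n2\frac{\ln2}{\alpha},
\]
where $j$ runs over all batches given to the learner.

A correction has the form $\eta g$ with $g$ of weight $1$. Since $\ell(x,g)\le1$, it contributes at least $\eta[(1-\eta)\ell(x,g)-\ell(\pi^*,g)]\ge\eta^2$. Therefore
\[
(1-\eps/4)X+\eta^2N\le L^*+n^2\ln2/\eps .
\]
Part (a) follows from (\ref{eq:X}), because $(1+\eps/5)/(1-\eps/4)\le1+\eps\le2$.

\subsection{Corollary~\ref{cor:red} and Part (b)}\label{sec:ld}

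Now let $\rho=1$. For a correction $g$ and any ranking $\pi$ of the current set we have $\ell(\pi,g)\le1$, and so $\ell(x,g)\ge(1+\eta)\ell(\pi,g)+\eta$. Subtracting these inequalities from (\ref{eq:comp}) gives
\[
X+\eta N\le(1+\eta)L^*_{\mathcal H}+R .
\]
With (\ref{eq:X}), this proves Corollary~\ref{cor:red}. For part (b) it remains to construct a competitive pair learner.

Identify $V$ with $\{1,\dots,n\}$, and set
\[
d=\lceil\log_2\lceil n/k\rceil\rceil,\qquad \Gamma=2(d+1),\qquad\lambda=2k\Gamma,\qquad\nu=\eta/(8\lambda^2).
\]
Let $\mathcal Z$ be the set of positive semidefinite $2n\times2n$ matrices with diagonal entries at most $\Gamma$. Let $\Delta$ be the Bregman divergence of $-\ln\det(Z+\lambda I)$. Writing $Y=Z+\lambda I$ and $Y'=Z'+\lambda I$, it is
\[
\Delta(Z',Z)=\tr(Y^{-1}Y')-\ln\det(Y^{-1}Y')-2n .
\]

The learner $\PairLD$ keeps $Z\in\mathcal Z$, initially $\Gamma I$, and numbers $F_{uv}$ for $u<v$, initially $0$. The \emph{score} of the pair $u<v$ is $s_{uv}=Z_{u,n+v}+F_{uv}$. The prediction $x(u,v)$ is $(1+s_{uv})/2$, clipped to $[0,1]$.

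Given a batch $g$, let $\omega_{uv}=g(u,v)+g(v,u)$. Let $\sigma_{uv}=1$ if $g(u,v)>0$, and $\sigma_{uv}=-1$ otherwise. Put $G_{uv}=-\omega_{uv}\sigma_{uv}$ if $\sigma_{uv}s_{uv}<1$, and $G_{uv}=0$ otherwise. Let $\hat G$ be the symmetric matrix with $G_{uv}/2$ in positions $(u,n+v)$ and $(n+v,u)$, and zeros elsewhere. The update is
\[
F\leftarrow F-\frac\eta2G,\qquad
Z\leftarrow\arg\min_{Z'\in\mathcal Z}\ \nu\langle\hat G,Z'\rangle+\Delta(Z',Z).
\]

\begin{lem}
$\PairLD$ is $(\eta,\,17nk\Gamma^2/\eta)$-competitive.
\end{lem}

\begin{proof}
Fix a ranking $\pi$ of $V$. For $u<v$, let $s^*_{uv}$ be $1+\eta$ if $u$ precedes $v$ in $\pi$, and $-(1+\eta)$ otherwise.

\emph{Representing $s^*$.} Cut $\pi$ into $\lceil n/k\rceil$ consecutive buckets of at most $k$ items, and label them in increasing order by binary strings of length $d$. Define vectors $p_u,q_v$ indexed by nonempty binary strings. The vector $p_u$ is the indicator of the prefixes of the label of $u$. For each prefix of the label of $v$, the vector $q_v$ has a nonzero entry at that prefix with its last bit reversed. The entry is $+1$ if the original bit is $1$, and $-1$ otherwise.

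All these vectors have squared norm $d$. The product $\langle p_u,q_v\rangle$ is $1$, $-1$ or $0$ when the bucket of $u$ is, respectively, before, after or equal to that of $v$. Let $Z^*\in\mathcal Z$ be $1+\eta$ times the Gram matrix of $p_1,\dots,p_n,q_1,\dots,q_n$, with the diagonal raised to $\Gamma$. Let $F^*$ equal $s^*$ inside buckets and $0$ elsewhere. Then $s^*_{uv}=Z^*_{u,n+v}+F^*_{uv}$, and
\[
\|F^*\|_2^2\le2nk,\qquad \Delta(Z^*,\Gamma I)\le2n\ln(1+\Gamma/\lambda)\le n/k .
\]
The second bound uses $\tr Z^*=2n\Gamma$ and $Z^*\succeq0$.

\emph{Regret on the linear losses.} The usual analysis of gradient descent \cite{Zin} gives
\[
\sum_j\langle G_j,F_j-F^*\rangle\le\frac{2nk}\eta+\frac\eta4\sum_j\|G_j\|_2^2 .
\]
For an update from $Z$ to $Z'$, first order optimality gives
\[
\nu\langle\hat G,Z-Z^*\rangle\le\Delta(Z^*,Z)-\Delta(Z^*,Z')+\big[\nu\langle\hat G,Z-Z'\rangle-\Delta(Z',Z)\big].
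\]
Let $E=\nu Y^{1/2}\hat GY^{1/2}$. The matrix $\hat G$ is supported on at most $2k$ rows and columns, and the corresponding principal submatrix of $Y$ has operator norm at most $2k\Gamma+\lambda=2\lambda$. Hence
\[
\|E\|_F^2\le2\nu^2\lambda^2\|G\|_2^2\le(\nu\lambda k)^2\le1/4 .
\]
Maximizing the bracket over all $Y'\succ0$ bounds it by $\tr E-\ln\det(I+E)$. This is at most $\|E\|_F^2$, since $z-\ln(1+z)\le z^2$ for $|z|\le1/2$. Now sum over the updates, divide by $\nu$, and add the bound for $F$:
\begin{equation}\label{eq:lin}
\sum_j\langle G_j,s_j-s^*\rangle\le\frac{34nk\Gamma^2}\eta+\frac\eta2\sum_j\|G_j\|_2^2 .
\end{equation}

\emph{Returning to $\ell$.} Consider one pair in one batch, and omit subscripts. Let $\omega\ell_x$ and $\omega\ell_\pi$ be the losses of $x$ and $\pi$ on this pair. We claim that
\[
G\,(s-s^*)\ge2\omega\ell_x-2(1+\eta)\omega\ell_\pi+\eta|G| .
\]
If $\sigma s\ge1$, then $G=0$ and $\omega\ell_x=0$, and the claim holds. Otherwise $|G|=\omega$ and $2\ell_x\le1-\sigma s$, and the claim follows from $\sigma s^*=(1+\eta)(1-2\ell_\pi)$. Summing the claim, and using (\ref{eq:lin}) with $\|G_j\|_2^2\le\|G_j\|_1$, proves the lemma.
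\end{proof}

The last step leaves $\frac\eta2\|G_j\|_1$ unused in each update. It is therefore enough to solve the convex program until first order optimality holds up to $\nu\eta\|G_j\|_1/2$, an accuracy that does not depend on $T$. This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Lemma~\ref{lem:round}}\label{sec:round}

Call a ranking \emph{stable} for $w$ if $\ell(\cdot,w)$ cannot be reduced by moving a single item to another position. The heart of the proof is the following statement.

\begin{lem}\label{lem:cert}
Let $x,w$ be fractional tournaments on $A$. Let $\pi_0$ be stable for $w$, with cost $C=\ell(\pi_0,w)$. Assume that
\[
0<C\le(1+\beta)\OPT(w)\qquad\text{and}\qquad\ell(x,w)\le(1-80\beta)C .
\]
Then a batch as in the second case of Lemma~\ref{lem:round} can be found in polynomial time.
\end{lem}

\subsection{The Procedure}

First round each entry of $x$ to the nearest integer. If the result is a ranking $\pi$ with $\ell(x,\pi)\le\beta$, return $\pi$ alone. This is correct, because either $y=\pi$, or $\ell(\pi,y)\ge1$ and so $\ell(x,y)\ge(1-\beta)\ell(\pi,y)$. We may now assume that
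\begin{equation}\label{eq:far}
\ell(x,\pi)>\beta\qquad\text{for every ranking }\pi .
\end{equation}

Let $P=\binom{|A|}2$, $Q=\lceil4P/\beta^2\rceil$ and $J=Q^2$. View fractional tournaments as points of $[0,1]^P$, and start from any $w_1$. For $j=1,\dots,J$, do the following.
\begin{enumerate}
\item Round $w_j$ to multiples of $1/Q$, obtaining $\hat w_j$.
\item Apply Theorem~\ref{thm:kms} to $\hat w_j$, and then make improving moves until the ranking, $\pi_j$, is stable. Each move gains at least $1/Q$, so there are at most $PQ$ moves.
\item Let $\psi_j(w)=(1-80\beta)\ell(\pi_j,w)-\ell(x,w)$. If $\psi_j(\hat w_j)\ge0$, return the batch of Lemma~\ref{lem:cert}. The cost of $\pi_j$ is then positive, since otherwise $\hat w_j=\pi_j$ and (\ref{eq:far}) would give $\psi_j(\hat w_j)<0$.
\item Otherwise obtain $w_{j+1}$ by a step of projected gradient ascent on $\psi_j$, with step size $1/(2Q)$.
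\end{enumerate}
If no batch was returned, return the list $\pi_1,\dots,\pi_J$.

Each $\psi_j$ is affine, with coefficients in $[-2,2]$. The average regret of gradient ascent is thus at most $2P/Q$ \cite{Zin}, and rounding changes $\psi_j$ by at most $2P/Q$. So if the list is returned, then $\frac1J\sum_j\psi_j(y)\le\beta^2$ for every tournament $y$.

Let $\bar\ell$ be the average of $\ell(\pi_j,y)$. By (\ref{eq:far}) and the triangle inequality, $\beta<\bar\ell+\ell(x,y)$. Hence
\[
(1-80\beta)\bar\ell\le\ell(x,y)+\beta\big(\bar\ell+\ell(x,y)\big).
\]
Since $\beta\le1/500$, this gives $\bar\ell\le(1+100\beta)\ell(x,y)=(1+\eps/5)\ell(x,y)$, as required.

\subsection{Proof of Lemma~\ref{lem:cert}}

The function $\ell(\cdot,w)$ itself separates $x$ from all rankings by $\Omega(\beta C)$. Its coefficients, however, may have total size of order $|A|^2$. We replace it by a linear form whose coefficients have total size $O(C/\beta^{13})$. As in the analysis of \cite{KMS}, we treat disordered intervals as a whole, and use stability for items whose errors reach beyond such intervals.

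\paragraph{Notation.}
Name the items $1,\dots,|A|$ in the order of $\pi_0$. Quantities with two subscripts are now symmetric in them, and sums over pairs are over unordered pairs. For $u<v$, let
\[
b_{uv}=w(v,u),\qquad c_{uv}=1-2b_{uv},\qquad c^-_{uv}=\max(0,-c_{uv})\le b_{uv}.
\]
Then $C=\sum b_{uv}$. The \emph{flip vector} $f$ of a fractional tournament $z$ is given by $f_{uv}=z(v,u)$ for $u<v$, and
\[
\ell(z,w)=C+\sum c_{uv}f_{uv}.
\]
Let $\xi$ be the flip vector of $x$. By assumption,
\begin{equation}\label{eq:xi}
\sum c_{uv}\xi_{uv}\le-80\beta C,\qquad\text{and so}\qquad
\sum\xi_{uv}=\sum(c_{uv}+2b_{uv})\xi_{uv}\le2C .
\end{equation}
Stability says that $\sum_{i=1}^jc_{u,u+i}\ge0$ and $\sum_{i=1}^jc_{u,u-i}\ge0$ whenever the indices are in range.

Give each item a mass, a radius and a window:
\[
B_u=\sum_{v\ne u}(b_{uv}+\xi_{uv}),\qquad D_u=B_u/\beta,\qquad W_u=\{v\in A:|v-u|\le D_u\}.
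\]
By (\ref{eq:xi}),
\begin{equation}\label{eq:budget}
\sum_uB_u\le6C,\qquad\beta^2\sum_uD_u\le6\beta C .
\end{equation}
Let $\gamma=\beta^{10}/4$. An item with $D_u\ge1$ is \emph{lonely} if
\begin{equation}\label{eq:lonely}
\sum_{v\in W_u}\min(D_u,D_v)\le\gamma D_u^2,
\end{equation}
and is \emph{crowded} otherwise.

\paragraph{Blocks.}
Consider the dyadic intervals of the integers, all shifted by a common offset. We write $|I|$ for the full length of such an interval, even if it extends beyond $A$. For $D_u\ge1$, let $I_u$ be the interval that contains $u$ and has $D_u/\beta\le|I_u|<2D_u/\beta$. Call $u$ \emph{cut} if $W_u\not\subseteq I_u$.

If the offset is uniform modulo the largest length used, then $u$ is cut with probability at most $2D_u/|I_u|\le2\beta$. There are only $O(|A|/\beta^2)$ offsets, so we can find one for which
\begin{equation}\label{eq:cut}
\sum_{u\text{ cut}}B_u\le12\beta C .
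\end{equation}

The \emph{blocks} are the maximal intervals among the $I_u$ of crowded items that are not cut. They are disjoint. If such an item $u$ defines the block $I$, then $W_u\subseteq I$ and $\gamma D_u^2<\sum_{v\in I\cap A}D_v$. Therefore
\begin{equation}\label{eq:blocks}
\sum_{\text{blocks }I}|I|^2\le\frac4{\beta^2\gamma}\sum_vD_v\le\frac{96\,C}{\beta^{13}} .
\end{equation}

Call $u$ \emph{free} if it is lonely and $I_u$ is not contained in a block. If a free item $u$ lies in a block $I$, then $I_u$ strictly contains $I$, and so
\begin{equation}\label{eq:free}
D_u>\beta|I| .
\end{equation}

\paragraph{Twins.}
Fix a block $I$ and let $r=\beta^3|I|$. A free item $u\in I$ is \emph{large} if $|I\cap A|\le\beta^2D_u$, and \emph{medium} otherwise. We assign to the medium items distinct \emph{twins} $\tau(u)\in I\cap A$ with
\[
|\tau(u)-u|\le r,\qquad D_{\tau(u)}\le r .
\]
By (\ref{eq:free}), a twin is not free.

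The assignment can be made greedily. For a medium item $u$ we have $r<\beta^2D_u<|I\cap A|$ and $D_u<r/\beta^5$. By (\ref{eq:lonely}), at most $\gamma D_u^2/r\le r/4$ items of $W_u$ have radius above $r$. At least $r$ items of $I\cap A$ lie within distance $r$ of $u$. At most $r/4$ of them have too large a radius. At most $r/4$ are already taken, because an item that took one lies within distance $2r\le D_u$ of $u$ and has radius above $r$. Hence a twin is available.

\paragraph{Covered pairs.}
A pair is \emph{covered by a block} if both its items lie in that block and neither is free. The pair $\{u,v\}$ is \emph{covered by $u$} if $u$ is free and $v\in W_u$. Let $\mu_{uv}\in\{0,1,2\}$ be the number of times the pair is covered. We need two facts.

First, at most $\gamma\sum_uD_u\le6\beta C$ pairs have $\mu_{uv}=2$. Both items of such a pair are free, and each lies in the window of the other. Charge the pair to an item $u$ of smaller radius. By (\ref{eq:lonely}), $u$ is charged at most $\gamma D_u$ times.

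Second, if $\mu_{uv}=0$ and $v\in W_u$, then $u$ is cut. Suppose it is not. Since $\mu_{uv}=0$, the item $u$ is not free, so $W_u\subseteq I_u\subseteq I$ for some block $I$. The block does not cover the pair, so $v$ is free. Then (\ref{eq:free}) gives $D_v>\beta|I|\ge D_u\ge|u-v|$. Thus $v$ covers the pair, a contradiction.

Let $\mathcal F$ be the set of pairs with $\mu_{uv}=0$ and $|u-v|>\max(D_u,D_v)$. By the second fact, every uncovered pair outside $\mathcal F$ contains a cut item.

\paragraph{Three inequalities.}
Let $f$ be the flip vector of an arbitrary ranking $\pi$.

(i) Let $u<v$ be a pair in $\mathcal F$ with $c^-_{uv}>0$. By stability, $v-u\ge2$. Transitivity gives $f_{uv}\le f_{uz}+f_{zv}$ for $u<z<v$, and hence
\begin{equation}\label{eq:T}
-c^-_{uv}f_{uv}+\frac{c^-_{uv}}{v-u-1}\sum_{u<z<v}(f_{uz}+f_{zv})\ \ge\ 0 .
\end{equation}

(ii) For a free item $u$, write $W'_u=W_u\setminus\{u\}$. Then
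\begin{equation}\label{eq:S}
\sum_{v\in W'_u}c_{uv}f_{uv}+\frac1{\beta^2D_u}\sum_{\{v,z\}\subseteq W'_u}f_{vz}\ \ge\ -2\beta^2D_u .
\end{equation}
To see this, consider the binary string $f_{u,u+1},f_{u,u+2},\dots$ on the right half of the window. Suppose it has $j$ ones, of which $e$ lie outside the first $j$ places. It differs in $2e$ places from the string that starts with $j$ ones and continues with zeros. By stability and $|c_{uv}|\le1$, this half contributes at least $-2e$ to the first sum.

Each of the $e$ zeros in the first $j$ places and each of the $e$ later ones form a pair that $\pi$ flips. So there are at least $e^2$ flips within this half. Finally, $2e\le\beta^2D_u+e^2/(\beta^2D_u)$. The left half is symmetric.

(iii) For a block $I$, let $I'$ be the set of its items that are not free. Let $\delta_I$ be the largest decrease in cost obtainable by reordering $I\cap A$ within $\pi_0$. Then
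\begin{equation}\label{eq:B}
\sum_{\{v,z\}\subseteq I'}c_{vz}f_{vz}
+2\sum_{u\in I\text{ medium}}\ \sum_{z\in I\cap A,\ z\ne\tau(u)}f_{\tau(u)z}
\ \ge\ -\delta_I-4\beta^2\sum_{u\in I\text{ free}}D_u .
\end{equation}
To prove this, set $\tau(v)=v$ for $v\in I'$. Order the items of $I\cap A$ that are not large by the position of $\tau(\cdot)$ in $\pi$, breaking ties arbitrarily, and append the large items. Let $f'$ be the flip vector of this order. It agrees with $f$ on $I'$, and $\sum c_{vz}f'_{vz}\ge-\delta_I$, where the sum is over the pairs of $I\cap A$.

It remains to count the flips of $f'$ that involve a free item. A large item $u$ has at most $\beta^2D_u$ of them. For a medium item $u$, at most $4r\le4\beta^2D_u$ other items lie within distance $2r$. For any farther item $z$ that is not large, $\tau$ preserves the order of $u$ and $z$, so $f'_{uz}=f_{\tau(u)\tau(z)}$. Every item has at most two preimages under $\tau$, and (\ref{eq:B}) follows.

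\medskip
Let $H(f)=\sum h_{uv}f_{uv}$ be the sum of the left hand sides of all instances of (\ref{eq:T}), (\ref{eq:S}) and (\ref{eq:B}). Its coefficients can be computed in polynomial time, as they do not involve $\delta_I$. The blocks can be reordered independently, so $\sum_I\delta_I\le C-\OPT(w)\le\beta C$. With (\ref{eq:budget}) we obtain
\begin{equation}\label{eq:Hlow}
H(f)\ge-37\beta C\qquad\text{for every ranking.}
\end{equation}

\paragraph{Bounding $H(\xi)$.}
The first terms of the three inequalities add up to
\[
\sum\mu_{uv}c_{uv}\xi_{uv}-\sum_{\mathcal F}c^-_{uv}\xi_{uv}.
\]
Compare this with $\sum c_{uv}\xi_{uv}$, pair by pair. The excess is at most $1$ on a doubly covered pair, at most $b_{uv}$ on an uncovered pair outside $\mathcal F$, and at most $0$ on all other pairs. By (\ref{eq:xi}), (\ref{eq:cut}) and the two facts above, the first terms total at most $(-80+6+12)\beta C$.

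Next consider the second terms. In (\ref{eq:T}), the pairs of $\mathcal F$ with endpoint $u$ give a fixed $\xi_{uz}$ a total coefficient of at most $\sum_v2b_{uv}/D_u\le2\beta$. The same holds for the pairs with endpoint $z$. So the second terms of (\ref{eq:T}) total at most $4\beta\sum\xi_{uv}\le8\beta C$.

In (\ref{eq:S}), the item $u$ is lonely and $B_v\le D_v$, so
\[
\sum_{\{v,z\}\subseteq W'_u}\xi_{vz}\le\frac12\sum_{v\in W_u}\min(B_v,2D_u)\le\gamma D_u^2 .
\]
The second term of (\ref{eq:S}) is therefore at most $\beta^2D_u$. In (\ref{eq:B}), a medium item $u$ contributes at most $2B_{\tau(u)}\le2\beta r\le\beta^2D_u$. By (\ref{eq:budget}), each of these two families totals at most $6\beta C$. Altogether,
\begin{equation}\label{eq:Hup}
H(\xi)\le-42\beta C .
\end{equation}

\paragraph{Bounding $\|h\|_1$.}
The inequalities (\ref{eq:T}) contribute at most $3C$. An instance of (\ref{eq:S}) contributes at most $2D_u+2D_u/\beta^2$, for a total of at most $24C/\beta^3$. An instance of (\ref{eq:B}) contributes at most $3|I|^2$. By (\ref{eq:blocks}),
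\[
\|h\|_1\le300\,C/\beta^{13}.
\]

\paragraph{Combining the bounds.}
For $u<v$, set
\[
g(v,u)=\frac{\max(0,h_{uv})}{\|h\|_1},\qquad g(u,v)=\frac{\max(0,-h_{uv})}{\|h\|_1}.
\]
This is a batch of weight $1$. If $z$ has flip vector $f$, then $\ell(z,g)$ equals a constant minus $H(f)/\|h\|_1$. By (\ref{eq:Hlow}) and (\ref{eq:Hup}), every ranking $\pi$ satisfies
\[
\ell(x,g)-\ell(\pi,g)\ge\frac{5\beta C}{\|h\|_1}\ge\frac{\beta^{14}}{60}=2\eta .
\]
This proves Lemma~\ref{lem:cert}, and with it Lemma~\ref{lem:round}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $m=\lfloor k/2\rfloor$ and $q=\lfloor\log_2(n/m)\rfloor\ge1$. Choose $2^q$ disjoint groups of $m$ items, each with a fixed internal order. Let $s=\lfloor1/(8\eps^2)\rfloor$. Since $\eps\le1/3$, we have $s\ge1/(16\eps^2)$.

A \emph{match} between two groups lasts $s$ steps. In each step, $A_t$ is the union of the two groups. The ranking $y_t$ keeps their internal orders and places one group, chosen by a fair coin, before the other. The group that comes first more often wins, with ties broken arbitrarily.

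Pair up the groups and play a match for each pair. Then recurse separately on the winners and on the losers. This makes $q2^{q-1}$ matches in all. Whatever the outcomes, the ranking that places winners before losers at every level agrees with all of them.

In one match, any algorithm has expected loss at least $m^2s/2$. If $S$ is the sum of $s$ independent random signs, the ranking just described has expected loss $m^2(s-\E|S|)/2$. Khintchine's inequality gives $\E|S|\ge\sqrt{s/2}$. Hence
\[
\E[L_T-(1+\eps)L^*]\ \ge\ q2^{q-1}m^2\Big(\sqrt{s/8}-\frac{\eps s}2\Big)\ \ge\ q2^{q-1}m^2\,\frac{\sqrt{s/8}}2\ \ge\ \frac{q2^{q-1}m^2}{23\,\eps}.
\]
Finally, $2^q\ge n/(2m)$, $m\ge k/3$ and $q\ge\frac12\log_2(2n/k)$. The sequence depends only on the coins, so some fixed sequence attains the bound.

\section{Other Feedback and Future Work}

For fixed $\eps$ our upper and lower bounds differ by one logarithm, and for small $k$ they also differ in the power of $\eps$.

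\begin{prob}
Can an additive term of $O(nk\log(2n/k)/\eps)$ be attained for all $k$? Can it be attained in polynomial time?
\end{prob}

We used the fact that the feedback orders every pair of $A_t$, both in Theorem~\ref{thm:kms} and in the bound $\sum\xi_{uv}\le2C$. Graded relevance judgments leave many pairs tied.

\begin{prob}
Does Theorem~\ref{thm:main} extend to feedback that is a ranking with ties, when tied pairs incur no loss?
\end{prob}

\end{document}
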